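# Error Amplification in Consistent Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how prediction errors spread when irrevocable decisions must agree with recent precedent. In the model of Heidari and Krause, individuals arrive i.i.d., and labels given within $K$ steps of each other may differ by at most the distance between the individuals plus $\gamma$. Their algorithm, CFTL, clips the predictions of a black-box model, and its guarantee requires that model to be fair and eventually frozen. We ask whether either requirement can be dropped, measuring error against a fair target.

For fixed $\gamma\le 1/4$, a sequence of fair models, each wrong on an $\epsilon$ fraction of the population, can force error $\Omega(\min\{1,\epsilon+\epsilon^2K\})$ on every rule that overrides the model only when consistency demands it. CFTL matches this bound. If the models may be unfair, $\epsilon=O(\log K/K)$ already forces constant error, which is tight up to the logarithm. No such example can be built from a single model: when run with any fixed model, fair or not, on any metric space, CFTL multiplies the average loss by at most $O(\gamma^{-1}\log^3(2K/\gamma))$.

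## 1 Introduction

Lenders and employers decide cases one at a time, and each decision sets a precedent. An applicant who is treated much worse than a similar recent applicant has grounds for complaint. Heidari and Krause [2018] formalized the absence of such pairs as $(\gamma,K)$-*consistency*. They also gave a simple way to enforce it, *Consistently Follow The Leader* (CFTL), which outputs the consistent label nearest to the prediction of a black-box model. Once the model is fixed, CFTL follows it exactly after at most $K/\gamma$ further steps.

This guarantee rests on two conditions. Every model must be individually fair, and retraining must stop. Neither is typical of deployed systems, and the same paper reports experiments in which CFTL does well although the fairness condition fails. One might hope that the conditions are needed only for the proof. The obstacle is that consistency makes wrong labels binding too. One mistake can force others, and the forced labels can clear the way for further mistakes.

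In this work, we measure this effect. Suppose there is a fair target function, and every model supplied by the black box disagrees with it on at most an $\epsilon$ fraction of the population. The table shows how large $\epsilon$ can be if the error of CFTL is to stay below a small constant, for fixed $\gamma\le1/4$.

| | Fair models | Arbitrary models |
|---|---|---|
| **Frozen** | $\Omega(1)$ [Heidari and Krause, 2018] | $\Omega(1/\log^3K)$ |
| **Retrained** | $\Theta(1/\sqrt K)$ | $\Omega(1/K)$ and $O(\log K/K)$ |

Our lower bounds (Theorem 1) show that freezing cannot be removed from the guarantee. They use worst-case sequences of models. They apply to every post-processor that accepts the model's prediction whenever it is consistent, even one that knows the distribution and the target.

Our second result (Theorem 2) shows that the fairness condition can be removed, at a price that is polylogarithmic in $K$ and nearly linear in $1/\gamma$. This is the harder proof, because a frozen model can sustain a wrong state for exponentially many steps. We must show that reaching such a state takes even longer.

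### 1.1 Related Work

Individual fairness is due to Dwork et al. [2012]. The closest work to ours is [Heidari and Krause, 2018], from which we take the model and the algorithm. The tracing argument in Lemma 1 is a variant of their potential argument. Gupta and Kamble [2021] study constraints that never expire, including a one-sided version that permits sublinear regret.

Several works repair an unfair predictor. Petersen et al. [2021] post-process a batch of predictions. Lipschitz filters [Jha and Raskhodnikova, 2013; Lange et al., 2023] repair a function using queries at points of their choice, and those of Lange et al. stay within twice the distance to the nearest Lipschitz function. Fairness shields [Cano et al., 2025] enforce group fairness at run time with minimal intervention. We know of no earlier analysis of error amplification by sliding-window clipping.

The proof of Theorem 2 borrows four ideas.

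- Our barriers are equilibrium prices in an assignment market [Shapley and Shubik, 1971].
- We compare barriers by a substitutes argument [Kelso and Crawford, 1982].
- We rebuild them on a binary-counter schedule [Bentley and Saxe, 1980], dividing slack among levels as in expander pruning [Nanongkai et al., 2017].
- One tail bound uses sample compression [Littlestone and Warmuth, 1986].

## 2 Model and Preliminaries

Contexts $x_1,x_2,\dots$ are drawn i.i.d. from a distribution $\mu$ on a metric space $(\mathcal X,d)$. All functions are assumed measurable. Fix an integer $K\ge1$ and $\gamma\in(0,1]$, and write

$$\kappa(x,x')=d(x,x')+\gamma,\qquad H=K\lfloor1/\gamma\rfloor .$$

**Definition 1 (Consistency and Fairness)** *Labels $\bar y_t\in[0,1]$ are* consistent *if $|\bar y_s-\bar y_t|\le\kappa(x_s,x_t)$ whenever $|s-t|\le K$. A function $h:\mathcal X\to[0,1]$ is $\eta$-fair if $|h(x)-h(x')|\le d(x,x')+\eta$ for all $x,x'$.*

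Let $I_t\subseteq[0,1]$ be the interval of labels for $x_t$ that are consistent with the previous $K$ labels. It is nonempty, because its defining intervals intersect pairwise by the triangle inequality [Heidari and Krause, 2018, Proposition 1]. Before $x_t$ arrives, a black box supplies a model $h_t:\mathcal X\to[0,1]$, which may depend on the past.

**Definition 2 (Faithfulness)** *A post-processor is* faithful *if it always outputs $\bar y_t\in I_t$, and outputs $h_t(x_t)$ whenever $h_t(x_t)\in I_t$.*

CFTL is the faithful post-processor that outputs the point of $I_t$ nearest to $h_t(x_t)$.

**Assumption 1** *Accuracy is measured against a $\gamma$-fair target $g$.*

The *error* of a model $h$ is $\mu(h\neq g)$. Every wrong label of CFTL can be traced to a recent wrong prediction.

**Lemma 1** *If CFTL outputs $\bar y_t>\max\{g(x_t),h_t(x_t)\}$, then some $s\in[t-H,t)$ satisfies*
$$h_s(x_s)\ge\bar y_s>g(x_s)\quad\text{and}\quad \bar y_t\le\bar y_s-\kappa(x_s,x_t).$$
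*The symmetric statement holds for labels that are too low.*

**Proof** Whenever $\bar y_r>h_r(x_r)$, the label is the left endpoint of $I_r$. It therefore equals $\bar y_{r'}-\kappa(x_{r'},x_r)$ for some $r'\in[r-K,r)$. Follow these links from $t$ until reaching $s$ with $\bar y_s\le h_s(x_s)$. Each link raises the label by at least $\gamma$, so there are at most $\lfloor1/\gamma\rfloor$ links. By the triangle inequality,
$$\bar y_s\ge\bar y_t+\kappa(x_s,x_t)>g(x_t)+\kappa(x_s,x_t)\ge g(x_s).\qquad■$$

## 3 Retrained Models

In this section, we show that a changing model can spread a small error over much of the population.

**Theorem 1** *Let $\gamma\le1/4$. In each case below there is an instance with target $g\equiv0$ and a period $T_0\le K^2$. In every period, every faithful post-processor gives a label of at least $1/4$ to an expected fraction of at least $\rho$ of the individuals.*

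*(a) $K\ge32$, every model has error at most $9\ln K/K$, and $\rho=1/8$.*

*(b) $\epsilon\in(0,1]$ is arbitrary, every model is $0$-fair with error at most $\epsilon$, and $\rho=\min\{1,\epsilon+\epsilon^2K\}/2000$.*

**Proof** Both instances are described by a graph on finitely many *types*. A context is a type together with a uniform tag in $[0,1]$, so arrivals are almost surely distinct. Distinct contexts are at distance $1/2$ if their types are adjacent, and at distance $1$ otherwise. This is a metric.

Call a label *raised* if it is at least $1/2-\gamma$. Three facts are immediate.

- (F1) The label $1/2$ is always consistent.
- (F2) The label $1$ is consistent if all arrivals of adjacent types in the last $K$ steps are raised.
- (F3) An arrival is raised if an arrival of adjacent type received label $1$ in the last $K$ steps.

We use types $a_1,\dots,a_n,c_1,\dots,c_n$ of mass $p$ each, and an isolated type with the remaining mass. A period consists of phases $1,\dots,n$, each of $2K$ steps. For each step $t$, we will define an event $\mathcal E_t$ of probability at least $1/2$ that depends only on earlier contexts. We will then prove the following claim.

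> On $\mathcal E_t$, if $t$ is in phase $j$ and $x_t$ has type $a_i$ with $i\le j$, then $\bar y_t$ is raised.

The claim gives a raised label with probability at least $jp/2$ in phase $j$. The average over a period is $(n+1)p/4$.

*(a)* Let $p=3\ln K/K$ and $n=\lfloor1/(2p)\rfloor\le K/4$. Join $c_j$ to $a_1,\dots,a_j$. In phase $j$, the model is $1/2$ on $a_j$, is $1$ on $c_j$ and $c_{j-1}$, and is $0$ elsewhere. Its error is at most $3p$.

Let $\mathcal E_t$ be the event that every step $t'\le t$ of the current period that lies in a phase $j'\ge2$ has an arrival of type $c_{j'-1}$ in $[t'-K,t')$. It fails with probability at most $2Kn(1-p)^K\le1/2$.

We prove the claim by induction on $t$. The case $i=j$ follows from (F1). If $i<j$, take an arrival $s\in[t-K,t)$ of type $c_{j-1}$. Its prediction is $1$. The steps $[s-K,s)$ lie in phases $j-1$ and $j$, so all arrivals of adjacent types among them are raised. Hence $\bar y_s=1$ by (F2), and $\bar y_t$ is raised by (F3). Finally, $(n+1)p/4\ge1/8$.

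*(b)* Let $p=\epsilon/4$, and join $c_j$ only to $a_j$. Let $f_j$ be $1$ on $c_j$, $1/2$ on $a_j$, and $0$ elsewhere. Each $\max\{f_i,f_j\}$ is $0$-fair with error at most $\epsilon$.

If $pK<100$, take $n=1$ and always use $f_1$. By (F1), an expected fraction $p\ge(\epsilon+\epsilon^2K)/2000$ receives label $1/2$.

Otherwise, let $n=\lfloor\min\{pK/4,1/(2p)\}\rfloor$. The black box keeps a pointer $i(t)\in\{1,\dots,n\}$, which it advances cyclically whenever $x_t$ has type $c_{i(t)}$. Call such a step a *hit*. Steps are hits independently with probability $p$. In phase $j$, the model is $h_t=\max\{f_j,f_{i(t)}\}$.

Cut the period into blocks of $\lceil K/2\rceil$ steps. Let $\mathcal E_t$ be the event that each of its blocks completed before $t$ has at least $n$ hits. There are at most $4n\le pK$ complete blocks. By the Chernoff bound, $\mathcal E_t$ fails with probability at most $pKe^{-pK/16}\le1/2$.

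Again the case $i=j$ of the claim follows from (F1). If $i<j$, then $[t-K,t)$ contains a complete block, and hence a hit $s$ of type $c_i$. Its prediction is $1$, and $[s-K,s)$ begins no earlier than phase $i$. By induction and (F2), $\bar y_s=1$, so (F3) applies. Finally,
$$(n+1)p/4\ge\min\{\epsilon^2K/256,\;1/8\}\ge\rho.\qquad■$$

For fixed $\gamma$, CFTL matches (b) up to a constant factor, and matches (a) up to the logarithm.

**Proposition 1** *If every $h_t$ has error at most $\epsilon$, then CFTL satisfies $\Pr[\bar y_t\ne g(x_t)]\le\epsilon+\epsilon H$. If every $h_t$ is also $\gamma$-fair, the bound improves to $\epsilon+\epsilon^2H$.*

**Proof** By Lemma 1, a wrong label at $t$ requires $h_s(x_s)\neq g(x_s)$ for some $s\in[t-H,t]$. This gives the first bound.

For the second, suppose $h_t(x_t)=g(x_t)$ and, say, $\bar y_t>g(x_t)$. The step $s$ given by Lemma 1 satisfies
$$h_s(x_t)\ge h_s(x_s)-\kappa(x_s,x_t)\ge\bar y_t>g(x_t).$$
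So $h_s$ errs at both $x_s$ and $x_t$. These two contexts are independent of each other and of $h_s$. For each $s$, this event therefore has probability at most $\epsilon^2$. ■

## 4 Frozen Models

The examples above move the model's errors over time. We now show that this is essential.

**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let $h:\mathcal X\to[0,1]$ be arbitrary, let $g$ be $\gamma$-fair, and let $\phi:[0,1]\to[0,\infty)$ be nondecreasing with $\phi(0)=0$. If $h_t=h$ for all $t$, then for every $T$, CFTL satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\phi\big(|\bar y_t-g(x_t)|\big)\le\frac{c_0\log_2^3(2K/\gamma)}{\gamma}\;\mathbb E_{x\sim\mu}\,\phi\big(|h(x)-g(x)|\big).$$
*If $h_t=h$ only from some fixed step onward, the same bound holds for the limit superior as $T\to\infty$.*

At a high level, we use a matching to assign each wrongly predicted context a set of other contexts that should keep its label down. When such a set fails, we discard it and repair the matching. A repair is undone once the contexts it affects stay away for long enough. Repairing on a binary-counter schedule makes undoing more likely than failing, at every scale.

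### 4.1 A Dominating Process

Let $L=16+\lceil\log_2(K/\gamma)\rceil$. It suffices to prove, for every $\gamma$-fair $g$,

$$\frac1T\sum_{t\le T}\Pr[\bar y_t>g(x_t)]\le O(L^3/\gamma)\,\mu(h>g).\tag{1}$$

Indeed, applying (1) to $\min\{g+\alpha,1\}$ and to the reflected instance $y\mapsto1-y$ compares the tails of the two errors at every $\alpha\ge0$. Integrating over the level sets of $\phi$ then gives the first claim of the theorem. For $K=1$, (1) follows from Lemma 1, so assume $K\ge2$.

We may take $\mu$ to be uniform on $N$ points, where $N$ is a multiple of any integer we like. To see this, sample $N$ points from $\mu$, allowing distance zero between repeats, and draw the $T$ arrivals from that sample. This changes their law by at most $T^2/N$ in total variation. Since (1) is linear in $\mu(h>g)$, we can average over the sample and let $N\to\infty$.

Let $C=\{h>g\}$ be the set of *outliers*, and let $A$ be its complement. Write $|C|=\epsilon N$. We may assume $\epsilon\le1/4$. By Lemma 1, for $x_t\in A$,

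$$\bar y_t\le\max\Big\{g(x_t),\ \max_{s\in[t-H,t):\,x_s\in C}\big(\bar y_s-\kappa(x_s,x_t)\big)\Big\}.\tag{2}$$

We use the parameters

$$m=\lfloor K/2\rfloor,\qquad\Lambda=\lceil3/\gamma\rceil+1,\qquad W=3200L,\qquad\tau=W\Lambda,$$
$$v=\frac{WN}{m},\qquad b=\frac{N}{8L\tau m}.$$

Choose $N$ so that $v$ and $b/L$ are integers. Note that $\tau m\le e^L$ and $N/v<2^L$.

Generate the arrivals as follows. At each step $t$, independently draw:

- a *witness* $a_t$, which is uniform on $A$ with probability $1/2$ and absent otherwise;
- a *candidate* $c_t$, which equals each $c\in C$ with probability $2/N$ and is absent otherwise.

Let $x_t$ be the witness if present, otherwise the candidate if present, and otherwise a fresh uniform point of $A$. Then $x_t$ is uniform. A witness equals a given point of $A$ with probability $p=1/(2|A|)\ge1/(2N)$.

**Warm-up.** The first steps form stages $j=0,\dots,\lceil\log_2m\rceil$ of lengths $m_j=\min\{2^j,m\}$. Let $D_0=A$ if $c_1$ is present, and $D_0=\emptyset$ otherwise. For $j\ge1$, start from $D_j=D_{j-1}$. For each candidate $c$ of stage $j$, order $A\setminus D_{j-1}$ by $g(a)+\kappa(c,a)$, and add to $D_j$ all points that precede every witness of stage $j-1$ in that set.

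By (2), consistency and induction, each outlier arrival $s$ up to the end of stage $j$ satisfies
$$\bar y_s-\kappa(x_s,a)\le g(a)\quad\text{for all }a\in A\setminus D_j.$$

The witnesses of stage $j-1$ are independent of $D_{j-1}$. So one candidate adds at most $\sum_{r\ge1}e^{-prm_{j-1}}\le2N/m_{j-1}$ points in expectation. Stage $j$ has $2\epsilon m_j\le4\epsilon m_{j-1}$ candidates in expectation. The final set $D$ therefore has $\mathbb E|D|\le8L\epsilon N$.

We condition on $D$, and let $\tilde g$ equal $1$ on $D$ and $g$ on $A\setminus D$.

**Rounds.** Split the remaining steps into rounds $i=1,2,\dots$ of $m$ steps. Let $S_i$ be the set of witnesses drawn in the $m$ steps preceding round $i$. The *data* of round $i$ are $S_i$ and the candidates of that round. Data of different rounds are independent of each other and of $D$.

Define a *pressure* $P_i$ on $A$, and a *level* $z_s$ for each candidate $s$ of round $i$, by

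$$P_i(a)=\max\Big\{\tilde g(a),\ \max_{s\text{ in rounds }i-\Lambda,\dots,i-1}\big(z_s-\kappa(c_s,a)\big)\Big\},$$
$$z_s=\min\Big\{1,\ \min_{a\in S_i}\big(P_i(a)+\kappa(c_s,a)\big)\Big\}.$$

Rounds $i\le0$ are dummy rounds, with no candidates and with independent dummy witnesses.

We have $2m\le K$ and $H\le(\Lambda-1)m$. Hence (2), consistency and induction on $i$ show that an arrival $t$ in round $i\ge1$ satisfies

$$\bar y_t\le z_t\ \text{ if }x_t\in C,\qquad\bar y_t\le P_{i+1}(x_t)\ \text{ if }x_t\in A.\tag{3}$$

### 4.2 Barriers

**Definition 3 (Barrier)** *A* barrier *with obstacle $q:A\to[0,1]$ and integer capacity $\beta\ge1$ consists of functions $l:A\to[0,1]$ and $u:C\to[0,1]$, and sets $V(c)\subseteq A$ for $c\in C$, such that:*

- *$l(a)+\kappa(c,a)\le u(c)$ if $a\in V(c)$, and $l(a)+\kappa(c,a)\ge u(c)$ otherwise;*
- *$|V(c)|\le v$, with equality if $u(c)<1$;*
- *$l\ge q$, and each $a$ lies in at most $\beta$ sets $V(c)$, with equality if $l(a)>q(a)$.*

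A point with $l(a)=1$ lies in no $V(c)$, since $\kappa>0$. A candidate $s$ of round $i$ *respects* a barrier if $z_s\le u(c_s)$. The definitions give two consequences.

- (R1) If $s$ respects the barrier and $z_s-\kappa(c_s,a)>l(a)$, then $a\in V(c_s)$.
- (R2) If $s$ does not respect it, then $u(c_s)<1$, and $P_i(a)>l(a)$ for every $a\in V(c_s)\cap S_i$.

**Lemma 2** *A barrier exists for every obstacle and capacity. If $(l,u,V)$ is a barrier for $(q,\beta)$, $(l',u',V')$ is a barrier of capacity $\beta'$, and $R=\{l>l'\}$, then*
$$\beta\,|R\setminus\{q>l'\}|\le\beta'|R|.$$

**Proof** Maximize $\sum_{c,a}(1-q(a)-\kappa(c,a))\,\xi_{ca}$ subject to
$$0\le\xi_{ca}\le1,\qquad\sum_a\xi_{ca}\le v,\qquad\sum_c\xi_{ca}\le\beta.$$
This bipartite program has an integral optimum, which defines $V$. Let $1-u(c)$ and $l(a)-q(a)$ be optimal dual variables of the two families of degree constraints. Complementary slackness gives the three conditions, and these force the stated ranges.

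Next we show $|V(c)\cap R|\le|V'(c)\cap R|$ for every $c$. Suppose not, and pick $a\in(V(c)\cap R)\setminus V'(c)$. Then
$$u'(c)\le l'(a)+\kappa(c,a)<l(a)+\kappa(c,a)\le u(c)\le1.$$
So $|V'(c)|=v\ge|V(c)|$, and there is a point $a'\in V'(c)\setminus(R\cup V(c))$. This gives the contradiction
$$u(c)\le l(a')+\kappa(c,a')\le l'(a')+\kappa(c,a')\le u'(c).$$

Now sum over $c$. Each point of $R\setminus\{q>l'\}$ has $l>q$, so it lies in exactly $\beta$ sets $V(c)$. Each point of $R$ lies in at most $\beta'$ sets $V'(c)$. ■

We attach a barrier $B_\sigma=(l_\sigma,u_\sigma,V_\sigma)$ to certain lists $\sigma$ of outliers, fixing one choice whenever several exist. The empty list has obstacle $\tilde g$ and capacity $\beta_0=b$. An outlier $c$ may be appended to $\sigma$ if $u_\sigma(c)<1$. The new entry *discards* the set $V_\sigma(c)$, which has size $v$.

Let $2^{\nu(n)}$ be the largest power of two dividing $n$. For a list $\sigma$ of length $n\ge1$:

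- its *parent* $\sigma^-$ is its prefix of length $n^-=n-2^{\nu(n)}$;
- its obstacle is $1$ on the sets discarded by its last $2^{\nu(n)}$ entries, and $l_{\sigma^-}$ elsewhere;
- its capacity is $\beta_n=b(2-\nu(n)/L)$.

**Lemma 3** *Every list has length less than $2^L$, and its entries discard disjoint sets. Appending an entry never decreases $l$. A list $\sigma$ of length $n\ge1$ satisfies*
$$|\{l_\sigma>l_{\sigma^-}\}|\le2L\,2^{\nu(n)}v.$$

**Proof** Use induction on $n$, writing $l_i$ for the function $l$ of the prefix of length $i$. The first $n-1$ discarded sets lie in $\{l_{n-1}=1\}$, and the last one avoids that set. So all are disjoint, and $n\le N/v<2^L$. In particular, $\beta_{n^-}+b/L\le\beta_n\le2b$.

By construction, $l_{n^-}\le l_n$. For $n^-<i<n$ we have $\nu(i)<\nu(n)$, so $\beta_i>\beta_n$ and $i^-\ge n^-$. By induction on $i$, the obstacle of the $i$-th prefix is at most $l_n$. Lemma 2 gives $\beta_i|\{l_i>l_n\}|\le\beta_n|\{l_i>l_n\}|$, so $l_i\le l_n$. In particular, $l_{n-1}\le l_n$.

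Finally, for $R=\{l_n>l_{n^-}\}$, Lemma 2 gives $\beta_n(|R|-2^{\nu(n)}v)\le\beta_{n^-}|R|$. Rearranging proves the last claim. ■

### 4.3 Failures Are Rare

The next lemma allows an arbitrary past. This is what lets us choose barriers adaptively.

**Lemma 4** *Condition on the data before round $i_0$. Suppose the later data are independent, and the witnesses have their usual law. Suppose at most $k$ candidates are fixed, and every other candidate equals any given outlier with probability at most $4/N$. Fix:*

- *the barrier $(l_i,u_i,V_i)$ of some list, for each round $i\ge i_0$;*
- *rounds $i_1,\dots,i_k\ge i_0+\tau$, and disjoint sets $Q_1,\dots,Q_k\subseteq A$ with sizes in $[v/2,v]$;*
- *a function $l^*$ on $Q=\bigcup_jQ_j$ with $l^*\ge l_i$ on $Q_j$ whenever $i_j-\tau\le i<i_j$.*

*Then, with probability at most $2e^{-100Lk}$, the following hold for every $j$:*

*(i) all candidates of rounds $i_j-\tau,\dots,i_j-1$ respect the barriers of their rounds;*

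*(ii) $P_{i_j}(a)>l^*(a)$ for all $a\in Q_j\cap S_{i_j}$.*

**Proof** Let $Q^i$ be the union of the $Q_j$ with $i_j-\tau\le i<i_j$. For a step $s$ of round $i$, put $o_s=|V_i(c_s)\cap Q^i|\le v$, with $o_s=0$ if the candidate is absent. Capacities are at most $2b$, so

$$\sum_{s\text{ not fixed}}\mathbb E\,o_s\le kv\cdot\tau m\cdot\frac{8b}{N}=\frac{kv}{L}.\tag{4}$$

Let $U_i=\{a\in Q:P_i(a)\le l^*(a)\}$, which is determined before round $i$. For a candidate $s$ of round $i$, order the set
$$G_s=V_i(c_s)\cap Q^i\cap U_i$$
by $l^*(a)+\kappa(c_s,a)$, breaking ties in a fixed way. Its *prefix* consists of the points that precede every member of $G_s\cap S_i$. Let $Z_i$ be the union of the sets $Q_j\cap U_i$ with $i_j=i$. Let $M_i$ be the union of $Z_i$ and all prefixes of round $i$.

Assume (i) and (ii). By (ii), $S_i\cap Z_i=\emptyset$ for all $i$. For a point $a\in Q_j$, two cases are possible.

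- *The point lies in no $U_i$ with $i_j-\tau\le i\le i_j$.* Split the $\tau$ rounds before $i_j$ into $W$ stretches of $\Lambda$ rounds. Since $l^*\ge\tilde g$, each stretch contains a candidate with $z_s-\kappa(c_s,a)>l^*(a)$. By (R1), $a$ contributes at least $W$ to $\sum_so_s$.

- *The point lies in such a $U_i$.* Take the last such $i$. If $i=i_j$, then $a\in Z_i$. Otherwise, some candidate $s$ of round $i$ has $z_s-\kappa(c_s,a)>l^*(a)$, so $a\in G_s$ by (R1). Every $a'\in G_s\cap S_i$ satisfies
$$l^*(a)+\kappa(c_s,a)<z_s\le l^*(a')+\kappa(c_s,a'),$$
so $a$ lies in the prefix of $G_s$. Either way, $a\in M_i$.

Since $|Q|\ge kv/2$, we conclude that $\sum_so_s\ge Wkv/4$ or $\sum_i|M_i|\ge kv/4$.

For the first alternative, use (4), independence, and $e^x\le1+2x$ on $[0,1]$. These give $\mathbb E\exp(\sum_so_s/v)\le e^{3k}$. So this alternative has probability at most $e^{3k-Wk/4}\le e^{-100Lk}$.

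For the second, let $Y_i=e^{mp|M_i|}\,\mathbf 1[S_i\cap Z_i=\emptyset]$. Condition on the earlier data and on the candidates of round $i$. We claim that

$$\mathbb E\,Y_i\le\prod_s(1+2mp|G_s|).\tag{5}$$

Among the $m$ draws defining $S_i$, select one draw for each distinct point that is the first member of some $G_s\cap S_i$. The selected draws determine $M_i$. They can be assigned to distinct candidates so that each lies in its candidate's set $G_s$. If $Y_i\neq0$, all other draws miss $M_i$.

Fix an assignment of $f$ draws and their values. The other draws miss the resulting set $M_i$ with probability
$$(1-p|M_i|)^{m-f}\le2^fe^{-mp|M_i|},$$
because $p|M_i|\le1/2$. Each candidate $s$ is either unassigned, or assigned one of $m$ draws, which lies in $G_s$ with probability $p|G_s|$. Summing over assignments proves (5).

Put $\omega=mpv\ge W/2$. We have $|G_s|\le o_s$. Average (5) over the candidates, multiply over rounds, and apply (4) to get
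$$\mathbb E\prod_iY_i\le(1+2\omega)^ke^{2\omega k/L}.$$
Under (ii) and the second alternative, $\prod_iY_i\ge e^{\omega k/4}$. Since $L\ge16$, Markov's inequality bounds the probability of this by
$$\big((1+2\omega)e^{-\omega/8}\big)^k\le e^{-\omega k/16}\le e^{-100Lk}.\qquad■$$

### 4.4 The List Is Almost Always Empty

Group the rounds into *epochs* of $\tau$ rounds. Epoch $0$ consists of dummy rounds. For the analysis only, we maintain a list, initially empty. An epoch that starts with list $\sigma$ updates it as follows.

- If $\sigma$ is nonempty and all candidates of the epoch respect $B_{\sigma^-}$, replace $\sigma$ by $\sigma^-$. We call this a *pop*.
- Otherwise, go through the rounds in order. While some candidate of the current round does not respect the barrier of the current list, append the first such candidate.

Appending is allowed by (R2), and the loop ends by Lemma 3. Call an epoch *calm* if it makes no append. All candidates of a calm epoch respect the barrier of the list with which it ends.

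**Lemma 5** *Among epochs $1,\dots,F$, the expected number containing a candidate that does not respect $B_\emptyset$ is at most $2\epsilon(F+1)e^{-41L}$.*

**Proof** Let $\mathrm{Occ}_n$ be the expected number of epochs among $0,\dots,F$ that start with a list of length $n$. Let $\mathrm{Up}_n$ be the expected number of appends in these epochs that bring the length to $n$.

*Appends.* Condition on the data before epoch $r$, and let $\sigma$ be its starting list or the parent of that list. Consider the event that epoch $r$ is calm, ends with $\sigma$, and is followed by a run of non-calm epochs with at least $k$ appends. We claim that this event has probability at most $\epsilon e^{-90Lk}$.

Let $s_1,\dots,s_k$ be the steps whose candidates are appended first, with repeats allowed. Each lies in the same epoch as its predecessor or in the next, so there are at most $(2\tau m)^k$ choices. Fix one. These candidates are all present with probability at most $2\epsilon$, and we condition on their values. This determines the successive lists $\sigma_0=\sigma,\sigma_1,\dots,\sigma_k$.

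Give each round the barrier of $\sigma_j$, where $j$ counts the chosen steps up to the end of that round. Let $i_j$ be the round of $s_j$, let $Q_j=V_{\sigma_{j-1}}(c_{s_j})$, and set $l^*=l_{\sigma_{j-1}}$ on $Q_j$. By Lemma 3, the hypotheses of Lemma 4 hold. On our event, (i) holds by the update rule and (ii) holds by (R2). The probability is therefore at most
$$4\epsilon(2\tau m)^ke^{-100Lk}\le\epsilon e^{-90Lk}.$$

Every append belongs to a run that follows a calm epoch. Hence

$$\mathrm{Up}_n\le\epsilon\sum_{i<n}e^{-90L(n-i)}\Big(\mathrm{Occ}_i+\sum_{j:\,j^-=i}\mathrm{Occ}_j\Big).\tag{6}$$

The inner sum has at most $L$ terms.

*Pops.* Condition on the data before an epoch $r$ that starts with a list $\sigma$ of length $n\ge1$. Let $R=\{l_\sigma>l_{\sigma^-}\}$. Call $c$ *dangerous* if $|V_{\sigma^-}(c)\cap R|>v/2$. By Lemma 3, at most $4b|R|/v\le8bL2^{\nu(n)}$ outliers are dangerous.

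Each step has a dangerous candidate with probability at most $2\epsilon\le1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, epoch $r+1$ has no dangerous candidate with probability at least
$$\pi_n=\exp(-4\cdot2^{\nu(n)}).$$
Condition on this event. Epoch $r$ is unaffected, and the candidates remain independent with point probabilities at most $4/N$.

Let $\mathcal G$ be the event that all candidates of epoch $r$ respect $B_\sigma$. Suppose $\mathcal G$ holds, but some candidate of epoch $r+1$ does not respect $B_{\sigma^-}$. Fix the first such step $s$ and condition on its value. Apply Lemma 4 with $k=1$, using $B_\sigma$ in epoch $r$, $B_{\sigma^-}$ in epoch $r+1$, and
$$Q_1=V_{\sigma^-}(c_s)\setminus R,\qquad l^*=l_\sigma=l_{\sigma^-}\text{ on }Q_1.$$
Summing over $s$, this case has probability at most $2\tau me^{-100L}\le1/4$. Removing the last conditioning, a pop from $\sigma$ occurs in epoch $r$ or $r+1$ with probability at least $\pi_n(\Pr[\mathcal G]-1/4)$.

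Each pop from length $n$ needs its own earlier append to length $n$. If $\mathcal G$ fails, epoch $r$ either pops or appends to length $n+1$. Summing over $r\le F$ counts each pop at most twice, so
$$2\,\mathrm{Up}_n\ge\pi_n\big(\tfrac34\mathrm{Occ}_n-\mathrm{Up}_n-\mathrm{Up}_{n+1}\big).$$
It follows that

$$\mathrm{Occ}_n\le4\,\mathrm{Up}_n/\pi_n+2\,\mathrm{Up}_{n+1}.\tag{7}$$

*Solving the inequalities.* Put $w_n=e^{-45Ln}\prod_{i=1}^n\pi_i^{-1}$, with $w_0=1$. For $1\le n<2^L$,
$$\sum_{n^-<i\le n}2^{\nu(i)}=2^{\nu(n)}\big(1+\nu(n)/2\big)\le L(n-n^-).$$
Thus $w_n\le w_{n^-}e^{-41L(n-n^-)}$, and iterating gives $w_n\le e^{-41Ln}$. Also, $w_i\le w_n\pi_ne^{45L(n-i)}$ for all $i<n$.

Let $\Gamma=\max_n\mathrm{Occ}_n/w_n$. The bracket in (6) is at most $(L+1)\Gamma w_i$, so
$$\mathrm{Up}_n\le\epsilon(L+1)\Gamma w_n\pi_n\sum_{k\ge1}e^{-45Lk}\le\epsilon\Gamma w_n\pi_n/10.$$
Since $w_{n+1}\pi_{n+1}\le w_n$, (7) gives $\mathrm{Occ}_n\le0.6\,\epsilon\Gamma w_n$ for $n\ge1$. The maximum defining $\Gamma$ is therefore attained at $n=0$, and $\Gamma\le F+1$.

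An epoch counted by the lemma either starts with a nonempty list or appends to length $1$. Their expected number is at most
$$\mathrm{Up}_1+\sum_{n\ge1}\mathrm{Occ}_n\le2\epsilon(F+1)e^{-41L}.\qquad■$$

**Proof of Theorem 2** Call a step after the warm-up *spoiled* if its epoch or the preceding one contains a candidate that does not respect $B_\emptyset$. Each such epoch spoils at most $2\tau m\le2e^L$ steps. By Lemma 5 with $F=T$, at most $\epsilon T$ of the first $T$ steps are spoiled in expectation.

Let $t$ be an unspoiled step of round $i$, with $x_t\in A$ and $\bar y_t>g(x_t)$. By (3) and (R1), $x_t$ lies in
$$D\ \cup\ \{l_\emptyset>\tilde g\}\ \cup\bigcup_{s\text{ in rounds }i-\Lambda+1,\dots,i}V_\emptyset(c_s).$$
Each point of the middle set lies in exactly $b$ sets $V_\emptyset(c)$, so that set has at most $|C|v/b$ points. The whole union therefore has expected size at most
$$8L\epsilon N+\epsilon Nv/b+2\epsilon m\Lambda v=\epsilon N(8L+8LW^2\Lambda+2\Lambda W)=O(\epsilon NL^3/\gamma).$$

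This union depends only on $D$ and the candidates. Given these, $x_t$ equals any particular point of $A$ with probability at most $1/|A|\le2/N$.

For a step of warm-up stage $j$, the same argument applies with the set $D_j$, which does not depend on that stage's witnesses. Finally, $\Pr[x_t\in C]=\epsilon$. Adding these contributions proves (1).

For the last claim, note that the proof of (1) used only (2) and consistency. If $\mu(h>g)<1$, then almost surely $H$ consecutive arrivals outside $C$ eventually occur after the model is frozen. From that stopping time on, (2) involves only later outliers, so (1) applies to the remaining sequence. The limit superior therefore satisfies (1), as it does trivially when $\mu(h>g)=1$. The reverse Fatou lemma extends this to $\phi$. ■

## 5 Extensions and Discussion

In this section, we show that three qualifications in our theorems are needed. Throughout, $\gamma\le1/4$.

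**Recovery can be exponentially slow.** The limit in the second part of Theorem 2 cannot be replaced by a horizon polynomial in $K$.

**Example 1** Use the construction of Section 3 with $g\equiv0$ and two adjacent types, $a$ of mass $1-\epsilon$ and $c$ of mass $\epsilon$. The model is identically $1$ for the first $K$ steps. It is then frozen at $1$ on $c$ and $0$ on $a$, so its error is $\epsilon$.

By (F2) and (F3), every faithful post-processor keeps all labels raised as long as each window of $K$ steps contains an arrival of type $c$. With probability at least $1/2$, this lasts for $\lfloor e^{\epsilon K}/2\rfloor$ steps.

**Dependence on $\gamma$ is unavoidable.** For fixed $K$, the factor in Theorem 2 must grow polynomially in $1/\gamma$.

**Example 2** Take the frozen model of Example 1 from the first step, but make $a$ a single untagged point. Let $\gamma\le1/(8(K+1))$ and
$$\epsilon=(8(K+1)\gamma)^{1/(K+1)}\le4\gamma^{1/(K+1)}.$$

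If $K+1$ consecutive arrivals of type $c$ end at step $s$, then $\bar y_s=1$. By induction, CFTL gives each later arrival $t$ a label of at least $1-\gamma(t-s)$ if it has type $c$, and at least $1/2-\gamma(t-s)$ otherwise. Indeed, the first bound follows from the labels of $a$ in the window, and the second from consistency with step $t-1$.

For $t\ge1/(4\gamma)$, the last $\lfloor1/(4\gamma)\rfloor$ steps contain at least $\epsilon^{-K-1}$ disjoint stretches of length $K+1$. With probability at least $1/2$, one of them consists entirely of type $c$, and then $\bar y_t\ge1/4$. So the error is amplified by a factor of at least $\gamma^{-1/(K+1)}/8$.

**Faithfulness is needed in Theorem 1(b).** Suppose all models are $0$-fair with error at most $\epsilon$. Label $x_t$ by the average of the last $\lceil K/\gamma\rceil$ models, padding with $h_1$ at the start. This average is $0$-fair and changes by at most $\gamma$ over $K$ steps. The labels are therefore consistent, and their expected absolute error is at most $\epsilon$. The loss in Theorem 1(b) is thus the price of overriding the model only when forced.

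## 6 Conclusion

We examined the two conditions behind the guarantee for CFTL, under i.i.d. arrivals and a fair target. For fixed $\gamma\le1/4$, retraining can cost every faithful post-processor a factor polynomial in $K$. Unfairness of a frozen model costs CFTL only a polylogarithmic factor in the long run. Two questions remain open.

- *Dependence on $K$:* We do not know whether any logarithm of $K$ is needed in Theorem 2.
- *Dependence on $\gamma$:* Example 2 and Theorem 2 leave a gap between $\gamma^{-1/(K+1)}$ and roughly $\gamma^{-1}$. Theorem 1 and Proposition 1 likewise match only for fixed $\gamma$.

## References

[Bentley and Saxe, 1980] Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[Cano et al., 2025] Filip Cano, Thomas A. Henzinger, Bettina Könighofer, Konstantin Kueffner, and Kaushik Mallik. Fairness shields: Safeguarding against biased decision makers. In *AAAI*, 2025.

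[Dwork et al., 2012] Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel. Fairness through awareness. In *ITCS*, 2012.

[Gupta and Kamble, 2021] Swati Gupta and Vijay Kamble. Individual fairness in hindsight. *Journal of Machine Learning Research*, 22, 2021.

[Heidari and Krause, 2018] Hoda Heidari and Andreas Krause. Preventing disparate treatment in sequential decision making. In *IJCAI*, 2018.

[Jha and Raskhodnikova, 2013] Madhav Jha and Sofya Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.

[Kelso and Crawford, 1982] Alexander S. Kelso and Vincent P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[Lange et al., 2023] Jane Lange, Ephraim Linder, Sofya Raskhodnikova, and Arsen Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

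[Littlestone and Warmuth, 1986] Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[Nanongkai et al., 2017] Danupon Nanongkai, Thatchaphol Saranurak, and Christian Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. In *FOCS*, 2017.

[Petersen et al., 2021] Felix Petersen, Debarghya Mukherjee, Yuekai Sun, and Mikhail Yurochkin. Post-processing for individual fairness. In *NeurIPS*, 2021.

[Shapley and Shubik, 1971] Lloyd S. Shapley and Martin Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1971.
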